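\documentclass{article}
\usepackage[round]{natbib}
\usepackage{geometry,booktabs,enumerate}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\a{\mathbf{a}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\d{\mathbf{d}_1}
\def\Nc{\mathcal{N}}
\def\Gc{\mathcal{G}}
\def\Jc{\mathcal{J}}
\def\Zc{\mathcal{Z}}
\def\Mq{\mathfrak{M}_q}
\def\Mb{\mathfrak{M}_{\rm bin}}
\def\tn{\mathfrak{t}_n}
\def\vr{v^{\mathfrak r}}
\def\eps{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Control of Interacting Branching Diffusions:\\ Sharp Limits on Regularity and Approximation}
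\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regular the value function of a controlled interacting branching diffusion is in the worst case, and how well it can be approximated. The population starts from one particle, the action set is compact, and the noise may degenerate. The coefficients and the running cost per particle are bounded, the terminal cost grows at most linearly with the population size, and all data are Lipschitz, in particular in the unnormalized empirical measure. Suppose that the volatility may depend on this measure and that the offspring law has a bounded second moment. Then the worst modulus of continuity has order $(\log 1/\delta)^{-1/2}$, and the worst loss of piecewise constant controls of step $h$ against relaxed controls has order $(\log 1/h)^{-1/2}$. Moreover, $\exp(\Theta(\eps^{-3}))$ evaluations of the data are necessary and sufficient to compute the value within $\eps$, even for randomized algorithms. We find the corresponding orders under higher moments, under binary branching, and when the volatility does not depend on the positions of the other particles. Under binary branching we also identify the leading constant in the logarithm of the modulus.
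\end{abstract}

\noindent{\small\textbf{MSC Classification---} 93E20, 60J80, 60J60, 65C30, 65Y20.}

\noindent{\small\textbf{Keywords---} Stochastic control, branching diffusion processes, relaxed control, loss of regularity, lower bounds.}

\section{Introduction}

This paper is about the quantitative side of optimal control for populations whose members move, reproduce and interact through their empirical measure. We ask how far the existence theory for such problems can be strengthened into regularity estimates and rates of approximation. Under Lipschitz and second moment assumptions, the best possible estimates turn out to be logarithmic.

\emph{Controlled branching diffusions} go back to \citet{Ustunel} and \citet{Nisio}. \citet{Claisse} gives a strong formulation and, for non-interacting particles and multiplicative costs, reduces the problem to a finite-dimensional Hamilton--Jacobi--Bellman equation. For interacting particles, \citet{Ocello26} characterizes the value function by an infinite system of such equations. A different model, with McKean--Vlasov interaction, is studied by \citet{CKLT} and \citet{EHLT}.

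Our starting point is \citet{Ocello23}, which develops a \emph{relaxed formulation} for interacting populations and studies the existence of optimal controls under a Filippov convexity condition. There, the drift and volatility are Lipschitz for a Wasserstein distance between unnormalized empirical measures, the noise may degenerate, and the offspring law has a bounded second moment. That work proposes its framework as a basis for Markov chain approximations, finite difference schemes and reinforcement learning. For diffusions without branching, Lipschitz data give a Lipschitz value function and polynomial rates. For instance, piecewise constant controls of step $h$ lose at most $Ch^{1/6}$ \citep{Krylov}, and in fact at most $Ch^{1/4}$ \citep{JPR}. To our knowledge, neither rates nor lower bounds were available for the interacting branching problem.

We prove matching upper and lower bounds for three worst-case quantities:
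\begin{itemize}
\item the modulus of continuity $\omega(\delta)$ of the value in the position of the initial particle;
\item the loss $\gap(h)$ of piecewise constant controls of step $h$ against relaxed controls;
\item the least error $\err(M)$ of a randomized algorithm that evaluates the data at $M$ points.
\end{itemize}
The worst case is taken over a subclass of the models of \citet{Ocello23}, with compact action sets and Lipschitz data. The data are bounded, except that the terminal cost may grow linearly with the population size. Put $r=2$ if the volatility may depend on the positions of the other particles, and $r=1$ if the drift may but the volatility may not. Theorems \ref{thm:modulus}, \ref{thm:gap} and \ref{thm:complexity} give the following orders.
\begin{center}
\begin{tabular}{lll}
\toprule
& bounded offspring moment of order $q\ge2$ & at most two children\\
\midrule
$\omega(\delta)$ & $(\log 1/\delta)^{-(q-1)/r}$ & $\exp\big(-\Theta((\log 1/\delta)^{1/r})\big)$\\
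$\gap(h)$ & $(\log 1/h)^{-(q-1)/r}$ & $\exp\big(-\Theta((\log 1/h)^{1/r})\big)$\\
$\err(M)$ & $(\log M)^{-(q-1)/(r+1)}$ & $\exp\big(-\Theta((\log M)^{1/(r+1)})\big)$\\
\bottomrule
\end{tabular}
\end{center}
With at most two children we also compute the leading constant of $\log\omega(\delta)$. For $r=2$ it takes one value in dimension one and another in all higher dimensions. For $r=1$ it is a H\"older exponent, which falls below one after an explicit critical horizon. All our examples satisfy the Filippov condition, except the example for $\gap(h)$ in dimension one. They have degenerate noise, and we show that uniform ellipticity restores H\"older continuity.

The mechanism is as follows. A population of $n$ particles can amplify a perturbation at exponential rate of order $n$ through its drift, and of order $n^2$ through its volatility. A perturbation of size $e^{-cn^r}$ therefore becomes visible on the rare event that $n$ particles are born. In addition, a controller can steer $n$ particles to $e^{cn^{r+1}}$ configurations that are distinguishable at this scale, and an algorithm has to inspect a fixed proportion of them.

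The closest earlier lower bounds concern SDEs whose coefficients are smooth but not globally Lipschitz. \citet{HHJ} show that their Kolmogorov equations can lose H\"older regularity, and \citet{MGY} prove slow convergence for all quadrature methods. We share with them the principle of amplification on a rare event. Here the data are globally Lipschitz, and the amplification comes from the population size. We also borrow the method of shaking coefficients \citep{Krylov}, the hidden bump argument of information-based complexity \citep{Novak,CT}, tangential motion \citep{FKR,CR}, and coupling by reflection \citep{LR}.

Section \ref{sec:setting} describes the models. Section \ref{sec:reg} determines the modulus of continuity. Section \ref{sec:approx} treats piecewise constant controls and general algorithms. Two auxiliary lemmas are proved in the appendix.

\section{Setting}\label{sec:setting}

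\subsection{Notation}

\paragraph{Parameters.}
Fix $d\ge1$, $T>0$, $\bar\gamma>0$, $K\ge3$, $q\ge2$, and $L_b,L_\sigma\ge0$, not both zero. Set
\[
(r,L):=(2,L_\sigma)\ \text{ if }L_\sigma>0,\qquad (r,L):=(1,L_b)\ \text{ if }L_\sigma=0.
\]
Constants $C,c>0$ depend only on these parameters, unless a subscript shows another dependence, and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ near the limit considered. The norm $|\cdot|$ is Euclidean, for matrices as well as vectors.

\paragraph{Configurations.}
Let $\Nc(\R^d)$ be the set of measures $\lambda_\x=\sum_{i\le k}\delta_{x_i}$, with $k\ge0$ and $\x\in(\R^d)^k$. We write $N=\langle1,\lambda\rangle$ for the mass, and identify functions of $\lambda_\x$ with symmetric functions of $\x$. For measures of equal mass $k$, put
\[
\d(\lambda_\x,\lambda_\y):=\min_{\mathfrak s}\sum_{i\le k}|x_i-y_{\mathfrak s(i)}|\le\sqrt k\,|\x-\y|,
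\]
where $\mathfrak s$ runs over permutations. The metric of \citet{Ocello23} agrees with $\d$ for equal masses and is at least $1$ for different masses.

\paragraph{Yule process.}
Let $Y$ be the pure birth process with $Y_0=1$ and rate $\bar\gamma$ per individual. Then $Y_T$ is geometric with parameter $e^{-\bar\gamma T}$. With norms taken in the Lebesgue spaces of $[0,T]$, define
\begin{equation}\label{eq:I}
\Zc(g):=\int_0^T\bar\gamma\, e^{\int_s^T(g(t)-\bar\gamma)dt}ds,\qquad
I_1:=\inf_{\Zc(g)\ge1}\|g\|_\infty,\qquad I_2:=\inf_{\Zc(g)\ge1}\|g\|_2 .
\end{equation}
Both constants are positive, because $\Zc$ is continuous and $\Zc(0)<1$. The first is the unique root of $\int_0^T\bar\gamma e^{(I_1-\bar\gamma)s}ds=1$. Lemma \ref{lem:yule} shows that
\begin{equation}\label{eq:LD}
\P(\|Y\|_r\ge u)=e^{-(I_r+o(1))u},\qquad u\to\infty .
\end{equation}

\subsection{Controlled interacting branching diffusions}

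A \emph{model} consists of a nonempty compact set $A\subset[-1,1]^{d^2+1}$, a terminal cost $\Psi:\Nc(\R^d)\to\R$, and the following functions of $(x,\lambda,a)\in\R^d\times\Nc(\R^d)\times A$: a drift $b\in\R^d$, a volatility $\sigma\in\R^{d\times d}$, a branching rate $\gamma\ge0$, an offspring law $(p_j)_{j\ge0}$, and a running cost $\psi$. Action sets of lower dimension are embedded by adding zero coordinates. We use the following assumptions.

\begin{itemize}
\item[\textbf{H1}]
\begin{enumerate}[(i)]
\item $|b|,|\sigma|,|\psi|\le K$, $\gamma\le\bar\gamma$, and $|\Psi|\le K(1+N)$.
\item Let $\lambda,\lambda'$ have equal mass, let $D=|x-x'|+|a-a'|$, and let primes denote evaluation at $(x',\lambda',a')$. Then
\begin{gather*}
|b-b'|\le KD+L_b\,\d(\lambda,\lambda'),\qquad |\sigma-\sigma'|\le KD+L_\sigma\,\d(\lambda,\lambda'),\\
\sum_j|\gamma p_j-\gamma'p_j'|+|\psi-\psi'|\le K\big(D+\d(\lambda,\lambda')\big),\qquad|\Psi-\Psi'|\le K\d(\lambda,\lambda').
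\end{gather*}
\end{enumerate}
\item[\textbf{H2}] $\sum_jj^qp_j\le K$.
\item[\textbf{H3}] $p_j=0$ for $j\ge3$.
\end{itemize}

Let $\Mq$ be the class of models satisfying H1 and H2, and $\Mb$ the class satisfying H1 and H3. All these models satisfy the standing assumptions H1--H2 of \citet{Ocello23}. Indeed, the Lipschitz bound between different masses follows from boundedness, and coercivity follows from the compactness of $A$. A model satisfies the \emph{Filippov condition} if, for all $(x,\lambda)$, the set
\[
\big\{\big((b,\sigma\sigma^\top,(\gamma p_j)_j)(x,\lambda,a),z\big):a\in A,\ z\ge\psi(x,\lambda,a)\big\}
\]
is convex.

\paragraph{Strong controls.}
Each Ulam--Harris label $i$ carries a $d$-dimensional Brownian motion $W^i$ and a Poisson measure $Q^i$ of intensity $ds\,dz$ on $\R_+^2$, all independent. A \emph{strong control} is a family $\beta=(\beta^i)$ of $A$-valued processes, predictable for the filtration of these noises. Let $X_s$ be the sum of the Dirac masses at the positions $X^i_s$ of the living particles, and let $N_s$ be its mass. While alive, particle $i$ follows
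\[
dX^i_s=b(X^i_s,X_s,\beta^i_s)\,ds+\sigma(X^i_s,X_s,\beta^i_s)\,dW^i_s .
\]
It is replaced by $j$ children at its position at an atom $(s,z)$ of $Q^i$ with $\gamma\sum_{l<j}p_l\le z<\gamma\sum_{l\le j}p_l$, the data being evaluated at $(X^i_{s-},X_{s-},\beta^i_s)$. These dynamics are well posed \citep[Proposition 2.2]{Ocello26}. Starting from $X_0=\delta_x$, put
\[
J(x;\beta):=\E\Big[\int_0^T\sum_i\psi(X^i_s,X_s,\beta^i_s)\,ds+\Psi(X_T)\Big],\qquad v(x):=\inf_\beta J(x;\beta).
\]
When $T/h$ is an integer, $v_h(x)$ is the infimum over \emph{piecewise constant controls}. For these, on each grid interval $(t,t+h]$, every $\beta^i$ is constant and determined at time $t$.

\paragraph{Relaxed controls.}
For $\x\in(\R^d)^k$ and $\a\in A^k$, let $\mathbf b(\x,\a)$ be the vector of drifts, $\boldsymbol\sigma(\x,\a)$ the block diagonal matrix of volatilities, and $\psi^\a(\x):=\sum_i\psi(x_i,\lambda_\x,a_i)$. Let $\x^{i,j}$ be $\x$ with $x_i$ replaced by $j$ copies of itself. Define
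\begin{align*}
\Jc^\a f(\x)&:=\sum_{i,j}(\gamma p_j)(x_i,\lambda_\x,a_i)\big(f(\x^{i,j})-f(\x)\big),\\
\Gc^\a f&:=\mathbf b\cdot Df+\tfrac12{\rm Tr}(\boldsymbol\sigma\boldsymbol\sigma^\top D^2f)+\Jc^\a f.
\end{align*}

\begin{definition}[\citealp{Ocello23}]
A \emph{relaxed control} from $x$ is a filtered probability space with an adapted c\`adl\`ag $\Nc(\R^d)$-valued process $X$, $X_0=\delta_x$, and a predictable probability kernel $\bar\alpha_s(y,da)$, such that
\begin{equation}\label{eq:mart}
f(X_t)-\int_0^t\!\!\int\Gc^\a f(X_s)\prod_i\bar\alpha_s(X^i_s,da_i)\,ds
\end{equation}
is a martingale for all $f=F(\langle\varphi,\cdot\rangle)$ with $F\in C^2_b(\R)$ and $\varphi\in C^2_b(\R^d)$. Its cost $J$ is obtained by averaging $\psi$ against $\bar\alpha$, and $\vr(x)$ is the infimum of these costs.
\end{definition}

A strong control gives a relaxed control of the same cost: take for $\bar\alpha_s(y,\cdot)$ the empirical law of the actions of the particles at $y$. Hence $\vr\le v\le v_h$.

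\paragraph{Worst-case quantities.}
For each of the classes $\Mq$ and $\Mb$, taking suprema over its models, set
\[
\omega(\delta):=\sup\sup_{|x-y|\le\delta}|v(x)-v(y)|,\qquad \gap(h):=\sup\big(v_h(0)-\vr(0)\big).
\]
An \emph{algorithm with $M$ evaluations} knows the class and the set $A$. It chooses $M$ points $(x,\lambda,a)$, adaptively and possibly at random, receives the exact values of all the data at these points, and returns a number $\hat v$. Its other computations are free. We set
\[
\err(M):=\inf_{\text{algorithms}}\ \sup\ \E|\hat v-v(0)| .
\]

\paragraph{Truncation.}
We \emph{kill the population above $n$} by sending it to a cemetery state once $N$ exceeds $n$. All functions, including the costs, vanish at the cemetery. Let $J^n$ be the resulting cost.

\begin{lemma}\label{lem:trunc}
Put $\tn:=n^{1-q}$ for $\Mq$, and $\tn:=e^{-c_0n}$ for $\Mb$, with $c_0>0$ small enough. Every relaxed control satisfies $|J-J^n|\le C\tn$.
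\end{lemma}

\begin{proof}
We have $|J-J^n|\le C\,\E[N^*\1_{N^*>n}]$, where $N^*=\sup_{t\le T}N_t$. By \eqref{eq:mart} with $\varphi=1$, the mass jumps by $j-1\neq0$ at rate $\int\gamma p_j\,\bar\alpha_s(y,da)X_s(dy)$. Under H3 its upward jumps have size one and rate at most $\bar\gamma N$. It can therefore be coupled with $Y$ so that $N\le Y$, which gives the claim.

Under H2, let $\hat N\ge N$ be one plus the sum of the upward jumps. Since $(\hat N+j)^q-\hat N^q\le C(\hat N^{q-1}j+j^q)$, the drift of $\hat N^q$ is at most $C\hat N^q$. Localization and Gr\"onwall's lemma give $\E(N^*)^q\le C$, and the claim follows.
\end{proof}

\section{Regularity of the value function}\label{sec:reg}

\subsection{Stability estimates}

Consider two models of the same class with the same action set. Suppose that their data $b,\sigma,\psi,\Psi$ and $(\gamma p_j)_j$, the last in $\ell^1$, differ by at most $\eta\ge0$. Run both, killed above $n$, with the same strong control and the same noises, from two configurations with the same labels. Let $\zeta$ be the first time a Poisson atom acts differently on the two killed populations. Before $\zeta$ and before killing, let $\Delta_t=(\Delta^i_t)_i$ be the vector of differences of positions, and put $R_t:=(n\eta^2+|\Delta_t|^2)^{1/2}$. Afterwards put $R_t:=0$.

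\begin{lemma}\label{lem:coupling}
Let $\Lambda(k):=C+L_bk+\frac12(K+1+L_\sigma k)^2$, with $C$ large enough.
\begin{enumerate}[(i)]
\item $R_t\exp(-\int_0^t\Lambda(N_s)ds)$ is a supermartingale.
\item The intensity of $\zeta$ is at most $Cn^3(R_t\wedge1)$.
\item The two killed costs differ by at most $Cn^4\sup_{t\le T}\E[R_t\wedge1]\le e^{Cn^r}(|\Delta_0|+\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\eta>0$, and let $\eta\downarrow0$ at the end. With $k\le n$ particles alive, H1 bounds the differences of the two vectors $\mathbf b$ and of the two matrices $\boldsymbol\sigma$ by $(K+1+L_bk)R$ and $(K+1+L_\sigma k)R$. As a function of $\Delta$, $R$ has gradient of norm at most $1$ and Hessian at most $R^{-1}{\rm Id}$. Replacing $\Delta^i$ by $j$ copies raises $R$ by at most $j|\Delta^i|^2/(2R)$. Since the mean number of children is bounded, jumps contribute at most $CR$ to the drift. It\^o's formula gives (i).

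The effect of an atom $(s,z)$ on a particle is determined by the position of $z$ relative to the $n+2$ numbers $\gamma$ and $\gamma\sum_{l\le j}p_l$, $0\le j\le n$. Each of these differs by at most $CnR$ between the two populations. There are at most $n$ particles, and the intensity of $\zeta$ is also at most $\bar\gamma n$. This gives (ii).

Before $\zeta$, the running and terminal costs differ by at most $Cn^2(R\wedge1)$. On $\{\zeta\le T\}$, the total costs differ by at most $Cn$. Together with (i), (ii) and $\Lambda(n)\le Cn^r$, this gives (iii).
\end{proof}

The exact constants require a finer estimate. Put $c_d:=\pi$ if $d=1$, and $c_d:=2$ if $d\ge2$.

\begin{lemma}\label{lem:lyap}
Take the same model of $\Mb$ twice, with $\eta=0$ and two ancestors at distance at most $\delta$. Fix $\eps\in(0,1/2)$, and set
\[
p=1,\ \ \tilde\Lambda(k)=(1+\eps)\frac{L^2k^2}{c_d}+C_\eps\quad\text{if }r=2;\qquad
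p=\frac1\eps,\ \ \tilde\Lambda(k)=Lk+C_\eps\quad\text{if }r=1 .
\]
For $C_\eps$ large enough, there is a process $\Phi\ge0$ with $\Phi_0\le C\delta$ and $R\le Cn\Phi$, such that $\Phi_t^p\exp(-p\int_0^t\tilde\Lambda(N_s)ds)$ is a supermartingale.
\end{lemma}

\begin{proof}
If $r=2$ and $d\ge2$, take $\Phi=R$ and use Lemma \ref{lem:coupling}(i). If $r=1$, take $\Phi=R$ again. The drift of $R^p$ is then at most
\[
p(K+Lk)R^p+\tfrac12p^2K^2R^p+\bar\gamma\sum_i\big((R^2+|\Delta^i|^2)^{p/2}-R^p\big)\le p(Lk+C_\eps)R^p .
\]
It remains to treat $r=2$ and $d=1$.

\emph{Step 1.} Let $\mu=\sqrt{2/\pi}$, and let $\mathsf m(y)=e^{y^2/2}\int_y^\infty e^{-z^2/2}dz$ be Mills' ratio. Recall that $\mathsf m(0)=1/\mu$, $\mathsf m'=y\mathsf m-1$, and $y/(1+y^2)\le\mathsf m(y)\le1/y$ for $y>0$. Let $g$ be the even function with $g(0)=0$ and $g'=2/\mu-2\mathsf m$ on $\R_+$. Then $g\in C^2$, $|g'|\le 2/\mu$, and
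\begin{equation}\label{eq:g}
g''-yg'=2-\frac{2|y|}\mu,\qquad 0\le g''\le\frac2{1+y^2},\qquad (|y|-C)^+\le g\le\frac{2|y|}\mu .
\end{equation}
With $k=N_t$ and $S_t=\sum_i|\Delta^i_t|$, define
\[
\tau_t:=\delta^2+L^2\int_0^tS_s^2\,ds,\qquad y_i:=\frac{\Delta^i}{\sqrt\tau},\qquad u:=\frac{S}{\mu k\sqrt\tau},\qquad\Gamma:=\frac1k\sum_ig(y_i).
\]
By \eqref{eq:g}, $\Gamma\le2u$ and $u\le C(1+\Gamma)$. For $\nu\ge4$, put $F(z):=(1+z/\nu)^\nu$ and $\Phi:=\sqrt\tau F(\Gamma)$. Set $\Phi=0$ after $\zeta$, killing or extinction. Since $1+z\le F(z)\le e^z$, we have $\Phi_0\le C\delta$ and $R\le Cn\Phi$.

\emph{Step 2.} Between jumps, $\Delta^i$ has drift at most $K|\Delta^i|+L_bS$ and volatility at most $K|\Delta^i|+LS$ in absolute value. Also $d\tau/\tau=(L\mu ku)^2dt$. We use that $g''\ge0$ and that $g'$, $yg''$ and $y^2g''$ are bounded. By It\^o's formula, the drift of $\Gamma$ between jumps is at most
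\[
\frac{(L\mu ku)^2}{2k}\sum_i\big(g''(y_i)-y_ig'(y_i)\big)+Ck(1+u)=\frac{L^2k^2}\pi u^2(2-2u)+Ck(1+u).
\]
The quadratic variation of $\Gamma$ grows at rate at most $Cku^2$, because the $W^i$ are independent.

A birth at $i$ raises $\Gamma$ by at most $g(y_i)/k\le\Gamma$, and a death raises it by at most $2\Gamma/k\le\Gamma$ when $k\ge2$. So jumps contribute at most $3\bar\gamma\sqrt\tau\,\Gamma F'(2\Gamma)\le C_\nu\Phi$ to the drift of $\Phi$. Since $F'/F=(1+z/\nu)^{-1}$ and $F''/F\le(F'/F)^2$, the drift of $\Phi$ is at most
\[
\Big(\frac{L^2k^2}\pi\,\Xi+C_\nu k\Big)\Phi,\qquad \Xi:=u^2\Big(1+\frac{2-2u}{1+\Gamma/\nu}\Big).
\]

\emph{Step 3.} We have $u^2(3-2u)\le1$ for all $u\ge0$, and $0\le\Gamma\le2u$. Hence $\Xi\le1$ if $u\le1$, and $\Xi\le1+32/\nu$ if $1\le u\le2$. If $u\ge2$, then $2u-2\ge1+u/2\ge1+\Gamma/\nu$, so $\Xi\le0$. Taking $\nu=64/\eps$ finishes the proof.
\end{proof}

\subsection{Amplification by a large population}

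Put $s_0:=(1+L+L\sqrt T)^{-1}$, and let $\chi$ be the truncation to $[-s_0,s_0]$. Throughout, $G$ denotes a standard Gaussian variable or vector.

\begin{lemma}\label{lem:amp}
Let $\eps\in(0,1/2]$, $\eta\in(0,1]$, $1\le m\le k$ and $\x\in\R^k$. Suppose either that $\phi(y)=|y|$, or that $\phi(y)=y^+$ and $x_1,\dots,x_m\ge0$. Let $S:\R^k\to\R_+$ be $1$-Lipschitz for the $\ell^1$ norm, with $S(\x)\ge\eta$ and $S(\y)\ge\sum_{i\le m}\phi(y_i)$ for all $\y$. Let
\[
dX^i_t=L\chi(S(X_t))\,dW^i_t,\qquad X_0=\x,
\]
with independent real Brownian motions $W^i$. Put $\mu:=(1-\eps)\E\phi(G)$. Outside an event of probability at most $C_\eps\log(ek/\eta)e^{-c_\eps m}$,
\[
S(X_t)\ge\min\Big\{s_0,\ \frac\eta{20k^2}\exp\Big(\frac{\mu^2L^2m^2t}2\Big)\Big\}\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
The $X^i$ are orthogonal martingales with the common bracket $\tau_t=\int_0^tL^2\chi(S(X_s))^2ds\le1$. Thus $X_t=\x+B_{\tau_t}$ for a $k$-dimensional Brownian motion $B$ on an extension of the space. Put $\tau_*:=\eta^2/(4k^4)$. We claim that, outside an event of the stated probability,
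\begin{equation}\label{eq:BM}
S(\x+B_\tau)\ge\mu m\sqrt{\tau\vee\tau_*}\qquad\text{for all }\tau\in[0,1].
\end{equation}
Except with probability $2ke^{-k^2/2}$, all the $|B^i|$ stay below $\eta/(2k)$ on $[0,\tau_*]$. In that case $S\ge\eta/2\ge m\sqrt{\tau_*}$ on this interval.

Now consider an interval $[\tau,(1+\alpha)\tau]$. The minima of $\tau^{-1/2}\phi(x_i+B^i)$ over it, for $i\le m$, are independent. Each is stochastically larger than $\xi:=(\phi(G)-\sqrt\alpha\sup_{s\le1}|B'_s|)^+$, where $B'$ is a Brownian motion independent of $G$. Choose $\alpha=\alpha_\eps>0$ so that $\E\xi>\mu\sqrt{1+\alpha}$. By Chernoff's bound, \eqref{eq:BM} fails on this interval with probability at most $e^{-c_\eps m}$. Since $C_\eps\log(ek/\eta)$ such intervals cover $[\tau_*,1]$, the claim follows.

Under \eqref{eq:BM}, $S(X_t)$ is at least the nondecreasing function $\mu m\sqrt{\tau_t\vee\tau_*}$. While this function is below $s_0$, we have $\tau_t'\ge\kappa(\tau_t\vee\tau_*)$ with $\kappa=\mu^2L^2m^2$, and so $\tau_t\vee\tau_*\ge\tau_*e^{\kappa t-1}$. It remains to note that $\mu/(2\sqrt e)\ge1/20$.
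\end{proof}

\paragraph{Bursts.}
For $n\ge2$, the \emph{$n$-burst} is the branching mechanism
\[
\gamma=\bar\gamma\1_{N=1},\ \ p_n=n^{-q},\ \ p_0=1-n^{-q}\quad\text{in }\Mq;\qquad
\gamma=\bar\gamma\1_{N<n},\ \ p_2=1\quad\text{in }\Mb .
\]
Let $\theta_1$ be the first branching time, which is exponential with rate $\bar\gamma$. Let $\theta$ be the time at which $N$ reaches $n$. No branching occurs after $\theta$. Given $\theta_1$ and the history strictly before it, the event $\{\theta\le\theta_1+T/8\}$ has probability at least
\[
P_n:=n^{-q}\ \text{ in }\Mq,\qquad P_n:=(1-e^{-\bar\gamma T/8})^n\ \text{ in }\Mb .
\]

\paragraph{The basic example.}
We describe our examples for $d=1$ unless stated otherwise. For $d>1$ they are to be read on the first coordinate, with the other components of $b$ and $\sigma$ equal to zero. The uncontrolled model $\mathfrak m_n$ has the $n$-burst mechanism, $\Psi=0$, $\psi=|\chi(S)|\1_{N=n}$, and
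\begin{align*}
S&=\textstyle\int|y|\,\lambda(dy),& b&=0,& \sigma&=L\chi(S)\1_{N=n}&&\text{if }r=2,\\
S&=\textstyle\int y\,\lambda(dy),& b&=L\chi(S)\1_{N=n},& \sigma&=0&&\text{if }r=1 .
\end{align*}
It satisfies H1, since $S$ is $1$-Lipschitz for $\d$ and $Ls_0\le1$.

\begin{lemma}\label{lem:basic}
There is a constant $C_1$ such that the following holds for all small $\eta$ and all $n\ge C_1(\log1/\eta)^{1/r}$. If $\theta\le T/4$ and all particles are at a point $y$ with $|y|\ge\eta$ at time $\theta$, then the conditional expected cost in $\mathfrak m_n$ is at least $ns_0T/8$.
\end{lemma}

\begin{proof}
It suffices to show that $|S|\ge s_0$ on $[3T/4,T]$ with conditional probability at least $1/2$. For $r=2$, apply Lemma \ref{lem:amp} with $m=k=n$ and $\eps=1/2$. For $r=1$, we have $S'=nL\chi(S)$ after $\theta$.
\end{proof}

\subsection{The sharp modulus of continuity}

\begin{theorem}\label{thm:modulus}
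The following hold as $\delta\downarrow0$.
\begin{enumerate}[(i)]
\item For $\Mq$, $\omega(\delta)\asymp(\log1/\delta)^{-(q-1)/r}$.
\item For $\Mb$ with $L_\sigma>0$,
\[
\frac{\log(1/\omega(\delta))}{\sqrt{\log1/\delta}}\longrightarrow\frac{I_2}{L_\sigma}\times\begin{cases}\sqrt\pi,&d=1,\\ \sqrt2,&d\ge2.\end{cases}
\]
\item For $\Mb$ with $L_\sigma=0$, $\ \log\omega(\delta)/\log\delta\to\min\{1,I_1/L_b\}$.
\end{enumerate}
The lower bounds hold for models satisfying the Filippov condition. In (ii) and (iii), a single model attains the limit.
\end{theorem}

The exponent in (iii) is less than one exactly when $T>\log(L_b/\bar\gamma)/(L_b-\bar\gamma)$, where the quotient means $1/\bar\gamma$ if $L_b=\bar\gamma$. In (ii), H\"older continuity fails for every $T>0$.

\begin{proof}
Write $\ell:=\log1/\delta$.

\emph{Step 1: proof of (i).} Lemmas \ref{lem:trunc} and \ref{lem:coupling} give $\omega(\delta)\le e^{Cn^r}\delta+Cn^{1-q}$. Taking $n=\lfloor c\ell^{1/r}\rfloor$ with $c$ small gives the upper bound. For the lower bound, use $\mathfrak m_n$ with $n=\lceil C_1\ell^{1/r}\rceil$. A population started at $0$ does not move, so $v(0)=0$. By Lemma \ref{lem:basic}, $v(\delta)\ge cnP_n=cn^{1-q}$.

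\emph{Step 2: upper bounds in (ii) and (iii).} Take $n=\lceil\ell^2\rceil$ in Lemma \ref{lem:lyap}. By Markov's inequality, $\Phi_t\le\delta^{1-\eps}\exp\int_0^t\tilde\Lambda(N_s)ds$ except with probability $C_\eps\delta^{p\eps}$. Using Lemmas \ref{lem:trunc} and \ref{lem:coupling}(iii), and the coupling $N\le Y$, we obtain
\[
\omega(\delta)\le C_\eps n^5\Big(\delta^{p\eps}+\E\Big[1\wedge\delta^{1-\eps}e^{\int_0^T\tilde\Lambda(Y_s)ds}\Big]\Big)+Ce^{-c_0\ell^2}.
\]
If $r=2$, the expectation is at most
\[
\delta^\eps+\P\Big((1+\eps)\frac{L^2}{c_d}\|Y\|_2^2\ge(1-2\eps)\ell-C_\eps\Big).
\]
If $r=1$ and $0<\alpha<\min\{1,I_1/L\}$, it is at most $C_\eps\delta^{\alpha(1-\eps)}\E e^{\alpha L\|Y\|_1}$, and this last expectation is finite by \eqref{eq:LD}. In both cases, \eqref{eq:LD} gives the upper bound on $\omega$ upon letting $\delta\downarrow0$ and then $\eps\downarrow0$.

\emph{Step 3: lower bound in (iii).} In the remaining steps we take $\gamma=\bar\gamma$, $p_2=1$ and $\psi=0$, so that $N$ is a Yule process. Let $S=\int y\,\lambda(dy)$, $b=L\chi(S)$, $\sigma=0$ and $\Psi=\chi(S)$. Then $v(0)=0$, while
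\[
v(\delta)\ge\E\min\{s_0,\delta e^{L\|N\|_1}\}\ge\max\big\{\delta,\ s_0\P(L\|N\|_1\ge\ell)\big\}.
\]
We conclude by \eqref{eq:LD}.

\emph{Step 4: lower bound in (ii) for $d\ge2$.} In any dimension, consider the model
\[
A=\{a\in\R^{d\times d}:|a|\le1\},\quad S=\textstyle\int|y|\,\lambda(dy),\quad b=0,\quad\sigma=L\chi(S)\,a,\quad\Psi=-\chi(S).
\]
The matrices $aa^\top$ form the convex set of positive semidefinite matrices of trace at most one, so the Filippov condition holds. Again $v(0)=0$.

For $d\ge2$, start from $\delta e_1$. Give a particle at $y$ the tangential action $y^\perp e_1^\top/|y|$, where $y^\perp$ is the rotation of $y$ by a right angle in the plane of $e_1,e_2$. Particles stay in this plane, and It\^o's formula gives $d|X^i|^2=L^2\chi(S)^2dt$. So they all have the same nondecreasing norm $\rho$. As the feedback is Lipschitz away from the origin, it defines a strong control. Moreover, $S=N\rho$ is nondecreasing, and $\rho'=L^2N^2\rho/2$ while $S<s_0$. Hence $-v(\delta e_1)\ge s_0\P(L^2\|N\|_2^2\ge2\ell)$, and \eqref{eq:LD} applies.

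\emph{Step 5: lower bound in (ii) for $d=1$.} Use the same model, started from $\delta$. Give all particles the action $\1_{N_{t-}\ge\ell^{1/4}}$ until $S\ge s_0$, and the action $0$ afterwards. Births do not decrease $S$, so $S$ then stays at least $s_0$. Condition on the genealogy, which is independent of the Brownian motions, and suppose that
\begin{equation}\label{eq:event}
(1-\eps)^2\frac{L^2}\pi\|N\|_2^2\ge(1+\eps)\ell,\qquad N_T\le\ell^{2/3}.
\end{equation}
Apply Lemma \ref{lem:amp}, with $\phi=|\cdot|$ and $m=k$, successively on the intervals where $N=k\ge\ell^{1/4}$. The factors $20k^2$ multiply to at most $\exp(C\ell^{2/3}\log\ell)$. So, up to the first failure, each application starts with $S\ge\delta^2$. The total failure probability is therefore at most $C_\eps\ell^2\exp(-c_\eps\ell^{1/4})\le1/2$ for large $\ell$. If there is no failure and $S$ never reaches $s_0$, then
\[
\log S_T\ge-\ell+(1+\eps)\ell-C\ell^{1/2}-C\ell^{2/3}\log\ell>0,
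\]
which contradicts $s_0\le1$. Thus $-v(\delta)$ is at least $s_0/2$ times the probability of \eqref{eq:event}. The probability $\P(N_T>\ell^{2/3})\le e^{-c\ell^{2/3}}$ is negligible on the scale $e^{-C\sqrt\ell}$. Applying \eqref{eq:LD} and letting $\eps\downarrow0$ finishes the proof.
\end{proof}

\begin{remark}
A single uncontrolled model nearly attains (i). In $\mathfrak m_n$, replace $\1_{N=n}$ by $\1_{N\ge2}$. Take $p_j=cj^{-q-1}(\log j)^{-2}$ for $j\ge2$, with the remaining mass on $p_0$. Summing Lemma \ref{lem:basic} over $j\ge C_1\ell^{1/r}$ gives $v(\delta)-v(0)\ge c\,\ell^{-(q-1)/r}(\log\ell)^{-2}$ for all small $\delta$.
\end{remark}

\section{Approximation of the control problem}\label{sec:approx}

\subsection{Piecewise constant controls}

We adapt the method of \citet{Krylov}, shaking the coefficients by means of a sup-convolution. The power of $h$ is unimportant here. What matters is the dependence on $n$.

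\begin{proposition}\label{prop:krylov}
For every model of $\Mq$ or $\Mb$, every $x$, $n\ge1$ and $h\le1$,
\[
v_h(x)-\vr(x)\le e^{Cn^r}h^{1/6}+C\tn .
\]
In particular, $v=\vr$.
\end{proposition}

\begin{proof}
All populations are killed above $n$. We write $E_n$ for a bound of the form $e^{Cn^r}$, which may change from line to line. Put $\eps:=h^{1/6}$, and let $t$ denote a grid time.

\emph{Step 1: discrete dynamic programming.} Let $X^{\y,\a}$ be the population started from $\y$ in which particle $i$ and its descendants use the action $a_i$. Define $w_T:=\Psi$ and
\[
w_t(\y):=\inf_\a\E\big[\text{running cost of }X^{\y,\a}\text{ on }[0,h]+w_{t+h}(X^{\y,\a}_h)\big].
\]
These functions are symmetric and bounded by $Cn$. Let ${\rm Lip}_t$ be the largest Lipschitz constant of $w_t$ on the spaces $(\R^d)^k$, $k\le n$. By Lemma \ref{lem:coupling}(i)--(ii), the expectation above is Lipschitz in $\y$, uniformly in $\a$, with constant $e^{\Lambda(n)h}({\rm Lip}_{t+h}+Cn^4h)$. Hence ${\rm Lip}_t\le E_n$. Near-minimizers $\a$ can thus be chosen constant on the cells of a countable Borel partition of the configurations. They define piecewise constant controls, so Lemma \ref{lem:trunc} gives
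\begin{equation}\label{eq:vhw}
v_h(x)\le w_0(x)+C\tn .
\end{equation}

Let $\hat X$ be the diffusion started from $\y$ under $\a$, with branching suppressed. Except with probability $E_nh^2$, at most one Poisson atom with $z\le\bar\gamma$ meets a living particle during $[0,h]$. The expected displacements during this time are at most $E_n\sqrt h$, also conditionally on the Poisson measures. So particle $i$ is replaced by $j$ children with probability $h(\gamma p_j)(y_i,\lambda_\y,a_i)$, up to errors of sum at most $E_nh^{3/2}$. As $w_{t+h}$ is bounded and Lipschitz, we get
\begin{equation}\label{eq:onestep}
w_t(\y)\le\E w_{t+h}(\hat X_h)+hf^\a(\y)+E_nh^{3/2},\qquad f^\a:=\psi^\a+\Jc^\a w_{t+h}.
\end{equation}
The function $f^\a$ is $E_n$-Lipschitz.

\emph{Step 2: a smooth approximate subsolution.} Let $\kappa:=3(K+L_bn)+2(K+L_\sigma n)^2\le Cn^r$. On each space $(\R^d)^k$, set
\[
u_t(\x):=\sup_\y\big\{w_t(\y)-e^{-\kappa t}|\x-\y|^2/\eps\big\},\qquad U_t(\x):=\E u_t(\x+\eps G).
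\]
The maximizers lie within $E_n\eps$ of $\x$, and $u_t$ is $E_n$-Lipschitz. Hence $U_t$ is symmetric, $|U_t-w_t|\le E_n\eps$, and $|D^mU_t|\le E_n\eps^{1-m}$ for $m=1,2,3$.

Fix $\x$, $\a$ and a value of $G$. Let $\y$ be a maximizer for $u_t(\x+\eps G)$, and put
\[
Z_s:=\x+\eps G+\mathbf b(\x,\a)s+\boldsymbol\sigma(\x,\a)W_s,
\]
where $W$ also drives $\hat X$. The maps $\mathbf b$ and $\boldsymbol\sigma$ have Lipschitz constants $K+L_bn$ and $K+L_\sigma n$. Therefore $\frac d{ds}\E|Z_s-\hat X_s|^2\le\kappa\E|Z_s-\hat X_s|^2+\kappa\E|Z_s-\x|^2$, and
\[
\E|Z_h-\hat X_h|^2\le e^{\kappa h}|Z_0-\y|^2+E_nh(\eps^2|G|^2+h).
\]
Insert $w_{t+h}(\hat X_h)\le u_{t+h}(Z_h)+e^{-\kappa(t+h)}|Z_h-\hat X_h|^2/\eps$ into \eqref{eq:onestep}. The terms in $|Z_0-\y|^2$ cancel, leaving
\[
u_t(\x+\eps G)\le\E[u_{t+h}(Z_h)\mid G]+hf^\a(\x)+E_nh\eps(1+|G|^2).
\]
Average over $G$ and expand $U_{t+h}$ to second order. The remainder is at most $E_nh^{3/2}\eps^{-2}=E_nh\eps$. Replacing $w_{t+h}$ by $U_{t+h}$ in $hf^\a$ costs another $E_nh\eps$. Since $\a$ is arbitrary,
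\begin{equation}\label{eq:sub}
U_t\le U_{t+h}+hH_t+E_nh\eps,\qquad H_t:=\inf_\a\big(\Gc^\a U_{t+h}+\psi^\a\big).
\end{equation}
The function $H_t$ is symmetric, and its supremum norm and Lipschitz constant are at most $E_n\eps^{-2}$.

\emph{Step 3: verification.} Take any relaxed control. Apply Lemma \ref{lem:dynkin} to the Gaussian mollification of $H_t$ at scale $\sqrt h$. This gives $|\E H_t(X_s)-\E H_t(X_t)|\le E_n\sqrt h\,\eps^{-2}=E_n\eps$ for $s\in[t,t+h]$. Applying the same lemma to $U_{t+h}$, and then \eqref{eq:sub}, we obtain
\begin{align*}
\E\big[\text{running cost on }[t,t+h]+U_{t+h}(X_{t+h})\big]&\ge\E U_{t+h}(X_t)+\int_t^{t+h}\E H_t(X_s)\,ds\\
&\ge\E U_t(X_t)-E_nh\eps .
\end{align*}
Summing over the grid gives $J^n\ge w_0(x)-E_n\eps$. The stated bound follows from \eqref{eq:vhw} and Lemma \ref{lem:trunc}. Letting $h\downarrow0$ and then $n\to\infty$ gives $v=\vr$.
\end{proof}

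\begin{theorem}\label{thm:gap}
As $h\downarrow0$,
\[
\gap(h)\asymp(\log1/h)^{-(q-1)/r}\ \text{ for }\Mq,\qquad \log\frac1{\gap(h)}\asymp(\log1/h)^{1/r}\ \text{ for }\Mb .
\]
If $d\ge2$, the lower bounds hold for models satisfying the Filippov condition.
\end{theorem}

\begin{proof}
For the upper bounds, take $n=\lfloor c(\log1/h)^{1/r}\rfloor$ in Proposition \ref{prop:krylov}.

For the lower bounds, put $\eta=h^3$, $n=\lceil C_1(\log1/\eta)^{1/r}\rceil$ and $T'=\min\{1,T/8\}$. Add to $\mathfrak m_n$ the drift $a\1_{N=1}$, with $A=\{-1,1\}$. The uniform mixture of the two actions keeps all particles at $0$, so $\vr(0)=0$.

Under a piecewise constant control, the path $y_s$ of the ancestor has slope $1$ or $-1$ on each grid interval. It therefore spends at most $2\eta$ units of time in $(-\eta,\eta)$ per interval. Since $\theta_1$ has intensity $\bar\gamma$,
\begin{equation}\label{eq:miss}
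\P(\theta_1\le T',\ |y_{\theta_1}|<\eta)\le2\bar\gamma T\eta/h\longrightarrow0,
\end{equation}
uniformly over the controls. No particle moves between $\theta_1$ and $\theta$, and the control has no effect after $\theta_1$. Lemma \ref{lem:basic} gives $v_h(0)\ge cnP_n$, which is the required bound in both classes.

For $d\ge2$, take instead $A=[-1,1]$ and add the drift $((a-\bar x^{(2)})e_1+e_2)\1_{N=1}$, where $\bar x^{(2)}$ is the second coordinate truncated to $[-1,1]$. The data are affine in $a$, so the Filippov condition holds. The control $s\wedge1$ has cost zero. Under a piecewise constant control, the first coordinate $y_s$ has second derivative $-1$ on each grid interval, up to time $1$. It therefore spends at most $4\sqrt\eta$ units of time in $(-\eta,\eta)$ per interval. So \eqref{eq:miss} holds with the bound $4\bar\gamma T\sqrt\eta/h\to0$, and we conclude as before.
\end{proof}

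\paragraph{Nondegenerate noise.}
The identity $v=\vr$ also lets us show that the loss of H\"older continuity in Theorem \ref{thm:modulus} requires a failure of uniform ellipticity.

\begin{proposition}\label{prop:elliptic}
Suppose that a model of $\Mq$ or $\Mb$ satisfies $\sigma\sigma^\top\ge\sigma_0^2{\rm Id}$ for some $\sigma_0>0$. Then $|v(x)-v(y)|\le C_{\sigma_0}(n^5|x-y|+\tn)$ for all $n\ge1$. Thus $v$ is H\"older continuous with exponent $(q-1)/(q+4)$ in $\Mq$, and with every exponent below one in $\Mb$.
\end{proposition}

\begin{proof}
Fix a strong control and couple the populations started from $x$ and $y$ as in Lemma \ref{lem:coupling}, with $\eta=0$ and one change. As long as $R>0$, drive the second population by $O\,dW$, where $O={\rm Id}-2ee^\top$ and $e=\boldsymbol\sigma^{-1}\Delta/|\boldsymbol\sigma^{-1}\Delta|$, with $\boldsymbol\sigma$ the volatility of the first \citep{LR}. These equations are locally Lipschitz while $\Delta\ne0$. The second population defines a relaxed control, so its cost is at least $\vr(y)=v(y)$.

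The diffusion matrix of $\Delta$ is $2\Delta e^\top/|\boldsymbol\sigma^{-1}\Delta|$, which is radial, plus a matrix of norm at most $CnR$. Hence $R$ has drift at most $Cn^2R$, jumps included, and volatility at least $2\sigma_0-CnR$. Let $f(\rho)=\sin\min\{Bn\rho,\pi/2\}$. It is concave and nondecreasing, $\rho f'\le f$, and $f''=-B^2n^2f$ on $[0,\pi/(2Bn))$. For $B=B(\sigma_0)\ge2$ large enough, $f(R)$ is therefore a supermartingale. This gives $\E[R_t\wedge1]\le\E f(R_t)\le Bn|x-y|$.

Part (ii) and the first bound in part (iii) of Lemma \ref{lem:coupling} do not depend on how the Brownian motions are coupled. Together with Lemma \ref{lem:trunc}, they bound $v(y)-v(x)$ as claimed. Exchanging $x$ and $y$ and optimizing over $n$ completes the proof.
\end{proof}

\subsection{General algorithms}

The last result applies to any method that accesses the model through point evaluations. This includes Markov chain and finite difference schemes, and learning algorithms run on Euler simulations.

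\begin{theorem}\label{thm:complexity}
As $M\to\infty$,
\[
\err(M)\asymp(\log M)^{-(q-1)/(r+1)}\ \text{ for }\Mq,\qquad \log\frac1{\err(M)}\asymp(\log M)^{1/(r+1)}\ \text{ for }\Mb .
\]
The upper bounds are attained by deterministic nonadaptive algorithms. The lower bounds hold for models satisfying the Filippov condition, in every dimension. In particular, for $\mathfrak M_2$ with $L_\sigma>0$, the least number $M(\eps)$ of evaluations giving error $\eps$ satisfies $\log M(\eps)\asymp\eps^{-3}$.
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} Put $\eta=e^{-C_2n^r}$, with $C_2$ large. Consider the points $(x_1,\lambda_\x,a)$, where $\x$ has at most $n$ entries, all in the ball of radius $1/\eta$. Evaluate the data at $\lambda=0$ and on a net of these points, with mesh $c\eta/n$ in each entry and $c\eta$ in $a$. The number of evaluations is at most
\[
(n+1)(Cn/\eta^2)^{dn}(C/\eta)^{d^2+1}\le e^{Cn^{r+1}}.
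\]
Return the value of any model of the class that is consistent with the answers. By H1, its data differ from the true data by at most $\eta$ at all the points considered.

The proof of Lemma \ref{lem:coupling} compares the two sets of data only along the first population. It therefore applies until one of the particles of that population leaves the ball. Since $e^{-Ct}\langle1+|\cdot|^2,X_t\rangle$ is a supermartingale, this happens with probability at most $C\eta^2$. The error is thus at most $e^{Cn^r}\eta+Cn\eta^2+C\tn\le C\tn$. Take $n=\lfloor c(\log M)^{1/(r+1)}\rfloor$.

\emph{Step 2: a family of models.} Now put $\eta=e^{-c_2n^r}$, with $c_2$ small, and $m=\lceil n/2\rceil$. Call $\z\in\R^n$ a \emph{key} if $z_1=\dots=z_m=0$ and $z_{m+1}<\dots<z_n$ belong to $2\eta\mathbb Z\cap[-T/4,0)$. For large $n$, the number of keys is
\[
\binom{\lfloor T/(8\eta)\rfloor}{\lfloor n/2\rfloor}\ge e^{cn^{r+1}} .
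\]
On measures of mass $n$, define the $1$-Lipschitz functions
\[
S_\circ(\lambda):=\textstyle\int y^+\lambda(dy),\qquad S_\z(\lambda):=\max\big\{S_\circ(\lambda),\ \eta-\d(\lambda,\lambda_\z)\big\}.
\]
Each such function $S$ defines a model with $A=[0,1]^2$, the $n$-burst mechanism, and $\Psi=0$. The data $b,\sigma,\psi$ vanish when $N\ne n$. When $N=n$, they are $\psi=-\chi(S)$ and
\[
b=-a_1,\ \ \sigma=a_2L\chi(S)\quad\text{if }r=2;\qquad b=-a_1+a_2L\chi(S),\ \ \sigma=0\quad\text{if }r=1 .
\]
These models satisfy H1 and the Filippov condition. The model of $\z$ differs from that of $S_\circ$ only on the set $\{\d(\lambda,\lambda_\z)<\eta\}$. These sets are disjoint, since distinct keys are at distance at least $2\eta$.

\emph{Step 3: their values.} In the model of $S_\circ$, pathwise uniqueness shows that under any strong control all particles stay in $(-\infty,0]$. So $v_\circ(0)=0$.

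In the model of $\z$, suppose that $\theta\le T/4$, which has probability at least $cP_n$. During $(\theta,\theta+T/4]$, give the $i$-th particle the action $(4|z_i|/T,0)$. The population arrives at $\z$, where $S_\z=\eta$. Afterwards, use the action $(0,1)$. We claim that $S_\z\ge s_0$ on $[3T/4,T]$ with conditional probability at least $1/2$, if $c_2$ is small and $n$ is large.

For $r=2$ this is Lemma \ref{lem:amp}, with $\phi(y)=y^+$, $k=n$ and $\eps=1/2$. For $r=1$, all particles move from $\z$ by the same amount $u\ge0$, and
\[
S_\z\ge\max\{nu/2,\ \eta-nu\}\ge\eta/4+nu/8=:\rho .
\]
The function $\rho$ is nondecreasing and satisfies $\rho'\ge nL\rho/8$ while $\rho<s_0$. This proves the claim. Since $\psi\le0$, we obtain $v_\z(0)\le-cnP_n$.

\emph{Step 4: lower bound.} Take $n=\lceil C(\log M)^{1/(r+1)}\rceil$, so that there are at least $2M$ keys. Run any algorithm on the model of $S_\circ$. It visits at most $M$ of the disjoint sets of Step 2. Hence, for some key $\z$, it misses the corresponding set with probability at least $1/2$. On that event, with the same random seed, it returns the same number on the model of $\z$. The two expected errors therefore add up to at least $|v_\z(0)|/2$. Thus $\err(M)\ge cnP_n$, which is the required bound in both classes.
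\end{proof}

\section{Conclusion}

In the framework of \citet{Ocello23}, Lipschitz data do not guarantee a H\"older value function or polynomial rates of approximation. This remains true with bounded coefficients, a compact action set, binary branching and the Filippov condition. On the classes $\Mq$ and $\Mb$, the exact orders come from balancing the tail of the population size against the instability of a large population.

Polynomial rates therefore need further assumptions. Uniform ellipticity restores H\"older continuity, by Proposition \ref{prop:elliptic}. We have not determined the orders of $\gap(h)$ and $\err(M)$ under that assumption, nor the leading constants in Theorems \ref{thm:gap} and \ref{thm:complexity}.

\appendix
\section{Appendix}

\subsection{Large deviations for the Yule process}

The next lemma rests on the classical order statistics property of the birth times \citep{NR}.

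\begin{lemma}\label{lem:yule}
Estimate \eqref{eq:LD} holds for $r=1$ and for $r=2$.
\end{lemma}

\begin{proof}
Let $r'$ be the conjugate exponent of $r$. We may replace $Y$ by $Y-1$. The event that exactly $j$ births occur in $[0,T]$, at times $s_1<\dots<s_j$, has density
\begin{equation}\label{eq:density}
j!\,e^{-\bar\gamma T}\prod_{i\le j}\bar\gamma e^{-\bar\gamma(T-s_i)} .
\end{equation}
Hence $\E\exp\int_0^Tg\,(Y-1)\,ds=e^{-\bar\gamma T}\sum_j\Zc(g)^j$, which is finite when $\|g\|_{r'}<I_r$.

\emph{Upper bound.} Fix $\eps\in(0,1)$, and choose $B$ with $\P(Y_T>Bu)\le Ce^{-I_ru}$. The nondecreasing functions $f:[0,T]\to[0,B]$ form a compact subset of $L^r$. So there are finitely many $g_i$ in the unit ball of $L^{r'}$ such that $\|f\|_r\le\max_i\int g_if+\eps$ on this set. Apply this to $f=(Y-1)/u$, and use the exponential Markov inequality with the functions $(1-\eps)I_rg_i$. We get $\P(\|Y-1\|_r\ge u)\le C_\eps e^{-(1-\eps)^2I_ru}$.

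\emph{Lower bound.} The infima in \eqref{eq:I} may be restricted to $g\ge0$ with $\Zc(g)=1$. For such a $g$, the integrand of $\Zc(g)$ is a probability density. Let $F$ be its distribution function, and $F_j$ the empirical distribution function of $j$ independent samples. By \eqref{eq:density} and the law of large numbers, for large $j$,
\begin{align*}
\P\big(Y_T=j+1,\ \|(Y-1)/j-F\|_r\le\eps\big)&=e^{-\bar\gamma T}\,\E\big[e^{-j\int gF_j}\1_{\|F_j-F\|_r\le\eps}\big]\\
&\ge c\,e^{-j\|g\|_{r'}(\|F\|_r+\eps)} .
\end{align*}
Take $j=\lceil u/(\|F\|_r-\eps)\rceil$, let $u\to\infty$ and then $\eps\downarrow0$, and optimize over $g$.
\end{proof}

\subsection{Test functions for the martingale problem}

\begin{lemma}\label{lem:dynkin}
Let $f$ be symmetric and of class $C^2_b$ on each $(\R^d)^k$, $k\le n$, and zero on larger configurations. Under H1, for any relaxed control, the process \eqref{eq:mart}, stopped when $N$ exceeds $n$, is a martingale.
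\end{lemma}

\begin{proof}
Fix $k\le n$. Suppose that $\varphi\in C^2_b$ satisfies $|\varphi|\le1/(4k+4)$. Then $\langle1+\varphi,\lambda\rangle$ is within $1/4$ of $k$ when $N=k$, and at distance at least $3/4$ from $k$ otherwise. By rescaling, $\1_{N=k}e^{\langle\varphi,\lambda\rangle}$ is therefore an admissible test function in \eqref{eq:mart}, for every $\varphi\in C^2_b$.

Take $e^\varphi=1+\sum_{i\le k}t_ig_i$, with $g_i\in C^2_b$ and $t_i$ small, and extract the coefficient of $t_1\cdots t_k$. This shows that \eqref{eq:mart} is a martingale for the symmetrization of $g_1\otimes\dots\otimes g_k$, extended by zero to other masses. Linear combinations of these functions approximate the restriction of $f$ to $(\R^d)^k$, with its first two derivatives, boundedly and locally uniformly. The coefficients are bounded, so dominated convergence applies to the stopped processes. Summing over $k$ finishes the proof.
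\end{proof}

\begin{thebibliography}{99}

\bibitem[Chow and Tsitsiklis(1989)]{CT}
C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5, 1989.

\bibitem[Claisse(2018)]{Claisse}
J. Claisse. Optimal control of branching diffusion processes: a finite horizon problem. \emph{Ann. Appl. Probab.}, 28, 2018.

\bibitem[Claisse et~al.(2025)]{CKLT}
J. Claisse, J. Kang, T. Lan, and X. Tan. Optimal control of McKean--Vlasov branching diffusion processes. arXiv:2512.00633, 2025.

\bibitem[Cox and Robinson(2021)]{CR}
A. M. G. Cox and B. A. Robinson. Optimal control of martingales in a radially symmetric environment. arXiv:2108.04583, 2021.

\bibitem[Ekren et~al.(2026)]{EHLT}
I. Ekren, X. He, T. Lan, and X. Tan. Comparison of viscosity solutions for a class of non-linear PDEs on the space of finite nonnegative measures. arXiv:2601.10586, 2026.

\bibitem[Fernholz et~al.(2018)]{FKR}
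E. R. Fernholz, I. Karatzas, and J. Ruf. Volatility and arbitrage. \emph{Ann. Appl. Probab.}, 28, 2018.

\bibitem[Hairer et~al.(2015)]{HHJ}
M. Hairer, M. Hutzenthaler, and A. Jentzen. Loss of regularity for Kolmogorov equations. \emph{Ann. Probab.}, 43, 2015.

\bibitem[Jakobsen et~al.(2019)]{JPR}
E. R. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem[Krylov(1999)]{Krylov}
N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4, 1999.

\bibitem[Lindvall and Rogers(1986)]{LR}
T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14, 1986.

\bibitem[M\"uller-Gronbach and Yaroslavtseva(2016)]{MGY}
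T. M\"uller-Gronbach and L. Yaroslavtseva. On hard quadrature problems for marginal distributions of SDEs with bounded smooth coefficients. arXiv:1603.08686, 2016.

\bibitem[Neuts and Resnick(1971)]{NR}
M. F. Neuts and S. I. Resnick. On the times of births in a linear birthprocess. \emph{J. Austral. Math. Soc.}, 12, 1971.

\bibitem[Nisio(1985)]{Nisio}
M. Nisio. Stochastic control related to branching diffusion processes. \emph{J. Math. Kyoto Univ.}, 25, 1985.

\bibitem[Novak(1988)]{Novak}
E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem[Ocello(2023)]{Ocello23}
A. Ocello. Controlled interacting branching diffusion processes: relaxed formulation in the mean-field regime. arXiv:2304.07064, 2023 (revised version).

\bibitem[Ocello(2026)]{Ocello26}
A. Ocello. Controlled interacting branching diffusion processes: a viscosity approach. arXiv:2601.11294, 2026.

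\bibitem[\"Ust\"unel(1981)]{Ustunel}
S. \"Ust\"unel. Construction of branching diffusion processes and their optimal stochastic control. \emph{Appl. Math. Optim.}, 7, 1981.

\end{thebibliography}
\end{document}
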